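# Minimax Rates for Risk Estimation in a Markov Cost Process: Matching Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many transitions of a resettable Markov cost process are needed to estimate a risk measure of its infinite-horizon discounted cost. Thoppe, Prashanth and Bhat proved an $\Omega(1/\epsilon^2)$ lower bound using unbounded costs, and a $\widetilde O(1/\epsilon^2)$ upper bound for bounded costs. For bounded costs, we find the minimax error of **every** law-invariant coherent risk measure, **every** distortion risk measure, and the variance. Our bounds match up to absolute constants for all budgets, discount factors and confidence parameters $\delta\le1/8$. For example, with costs in $[0,K]$, CVaR at level $\alpha$ requires
$$\Theta\left(\frac{K^2\ln(1/\delta)}{(1-\alpha)(1-\gamma)^3\epsilon^2}\right)$$
transitions. One algorithm attains all these rates simultaneously. It resets adaptively, and we show that no non-adaptive reset policy has the same guarantee. We also obtain matching bounds for two risk measures that behave differently. For VaR under a density condition, the logarithmic factor caused by truncation is necessary. For entropic risk, the overhead relative to i.i.d. sampling does not depend on the discount factor.

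## 1 Introduction

Policy evaluation in risk-sensitive reinforcement learning asks for a risk measure of the cumulative discounted cost $D$ of a fixed policy. Standard choices are the variance, the Value-at-Risk (VaR) and the Conditional Value-at-Risk (CVaR). For a CDF $F$ and a level $\alpha\in(0,1)$, the last two are
$$v_\alpha(F)=\inf\{x:F(x)\ge\alpha\},\qquad c_\alpha(F)=\frac1{1-\alpha}\int_\alpha^1v_u(F)\,du .$$

With i.i.d. samples, error bounds are available for Lipschitz risk measures [10] and for broad classes of convex ones [11]. In a Markov Cost Process (MCP), however, a single exact sample of $D$ takes infinitely many transitions. An algorithm must therefore decide when to abandon a trajectory and restart.

This paper identifies the price of that restriction. Let the costs lie in $[0,K]$, and put $H=1/(1-\gamma)$ and $B=KH$. Our main result is that, for every coherent or distortion risk measure $\eta$, the smallest error achievable with $N$ transitions and confidence $1-\delta$ satisfies
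$$\frac B{16}\,m_\eta\left(\sqrt{\frac{H\ln(1/\delta)}N}\right)\le R_N(\eta,\delta)\le CB\,m_\eta\left(\sqrt{\frac{H\ln(1/\delta)}N}\right).\tag{1}$$
Here $C$ is an absolute constant, and $m_\eta$ is a modulus of continuity of $\eta$ on Bernoulli distributions, defined in Section 2. Table 1 lists consequences of (1) and of our other results.

**Table 1.** Sample complexity for small $\epsilon$, omitting a common factor $\ln(1/\delta)$. Here $T_\epsilon=\lceil\ln(B/\epsilon)/\ln(1/\gamma)\rceil$, which is of order $H\ln(B/\epsilon)$ for $\gamma\ge1/2$. The Lipschitz rows refer to the hardest risk measure in the class. The constants in the $p^a$ row depend on $a$.

| Risk measure | Upper bound from [1] | Lower and upper bound here |
|---|---|---|
| CVaR | $T_\epsilon B^2/((1-\alpha)\epsilon^2)$ | $HB^2/((1-\alpha)\epsilon^2)$ |
| Variance | $T_{\epsilon/B}B^4/\epsilon^2$ | $HB^4/\epsilon^2$ |
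| $L$-Lipschitz | $T_\epsilon L^2B^2/\epsilon^2$ | $HL^2B^2/\epsilon^2$ |
| Convex and $L$-Lipschitz | $T_\epsilon L^2B^2/\epsilon^2$ | $HLB^2/\epsilon^2$ |
| Distortion $p^a$, $0<a\le1/2$ | not covered | $H(B/\epsilon)^{1/a}$ |
| VaR, density at least $\ell$ | $T_\epsilon/(\ell\epsilon)^2$ | $T_\epsilon\,\alpha(1-\alpha)/(\ell\epsilon)^2$ |
| Entropic, $\beta B\ge1$ | only through $L$ | $\left(1+\frac1{\beta K}\right)e^{\beta B}/(\beta\epsilon)^2$ |

The contributions are as follows.

1. **Lower bounds:** We prove a lower bound for an arbitrary risk measure, using bounded, deterministic and known costs. For coherent risk measures, two states suffice.
2. **Upper bound:** We estimate the law of $D$ at rate $\sqrt{H/N}$, without logarithmic factors, in a metric that magnifies both tails. The reset rule compares the running cost with maxima of pilot trajectories. Any non-adaptive rule loses at least a factor of order $\sqrt{\ln\ln(N/H)}$.
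3. **General risk measures:** This one estimate gives (1), with no continuity assumption on $\eta$. For general convex risk measures, it gives an upper bound that differs from the lower bound by a rescaling of the cost range.
4. **VaR and entropic risk:** We settle these two cases separately.

The closest work is that of Thoppe, Prashanth and Bhat [1], who use the reset model of [2]. Their lower bounds rely on either a cost of size $2\epsilon e^{1/\epsilon^2}$ or Gaussian costs. These bounds therefore do not apply to the class, with a fixed cost bound, on which their upper bounds hold. Their upper bounds use a fixed truncation horizon, and they also leave open a mismatch in the dependence on $\delta$. Our bounds hold on a common class and match in every parameter.

For the mean, the upper bound $O(HB^2\ln(1/\delta)/\epsilon^2)$ is already known from [3]. Adaptive and random horizons for the mean are studied in [4, 5]. The results of [14–16] concern generative models, where transitions can be drawn from a chosen state. Our upper bounds need only resets and do not depend on the state space.

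Several of our tools come from earlier work. Reweighting a randomly truncated telescoping sum is the idea of randomized multilevel Monte Carlo [6, 7]. Multilevel methods for CDFs and CVaR appear in [9], and sample-dependent refinement near a given threshold appears in [8]. Plugging one estimated CDF into many risk measures is done in [10, 12]. The Hellinger modulus is due to Donoho and Liu [13]. For entropic risk, we use Poisson thinning as in [18], and a rare-success instance of the kind used in [17]. The main new ingredient is the reset rule of Section 4.1, which controls the relative variance across all tail levels at constant average cost.

Section 2 sets up the problem. Sections 3 and 4 state the lower and upper bounds, Section 5 proves them, and Section 6 concludes.

## 2 Problem Formulation and Preliminaries

**Notations:** Fix $\gamma\in(0,1)$, $K>0$ and $\delta\in(0,1/8]$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. We identify a law with its CDF $F$, and write $\bar F=1-F$. For a budget $N\ge1$, let
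$$r_\delta=\sqrt{H\ln(1/\delta)/N},\qquad r_0=\sqrt{H/N}.$$

An MCP is a Markov chain $(s_t)$ on a measurable space, with initial law $\nu$ and possibly random costs $f_t\sim f(s_t)$. Let $\mathscr M_K$ be the class of MCPs with costs in $[0,K]$. The assumption $|f|\le K$ of [1] reduces to $\mathscr M_{2K}$ by a shift. Put $D_t=\sum_{i<t}\gamma^if_i$ and $D=\lim_tD_t\in[0,B]$. Then
$$0\le D-D_t\le\gamma^tB.\tag{2}$$

**Setup:** An algorithm knows $\gamma$ and $K$, and observes at most $N$ state–cost pairs, which we call transitions. After each one, it either lets the chain continue or resets it to a fresh draw from $\nu$. Its decisions and output may depend on all past states and costs, and on private randomness. It is *non-adaptive* if its reset times are chosen independently of the observations.

**Definition 2.1 (Risk measures).** A risk measure is a real function $\eta$ of a boundedly supported law.

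- It is *convex* if, as a function of bounded random variables on an atomless standard probability space, it is monotone and convex, with $\eta(0)=0$ and $\eta(X+a)=\eta(X)+a$.
- It is *coherent* if it is convex and positively homogeneous.
- It is a *distortion* risk measure if, on nonnegative laws, it equals $\rho_g(F)=\int_0^\infty g(\bar F(x))\,dx$ for a bounded Borel function $g$ with $g(0)=0$. We do not require $g$ to be monotone or concave.
- It is *$L$-Lipschitz* if $|\eta(F)-\eta(G)|\le LW_1(F,G)$, where $W_1(F,G)=\int|F-G|\,dx$.

**Definition 2.2 (Moduli).** The Hellinger angle between two laws is $A(F,G)=\arccos\int\sqrt{dF\,dG}\in[0,\pi/2]$. Between $\mathrm{Ber}(p)$ and $\mathrm{Ber}(q)$ it equals $|\vartheta(p)-\vartheta(q)|$, where $\vartheta(p)=\arcsin\sqrt p$. With $\varphi(p)=\eta(\mathrm{Ber}(p))$, define
$$\begin{aligned}
\omega_\eta(b,r)&=\sup\{|\eta(F)-\eta(G)|:F,G\text{ supported on }[0,b],\ A(F,G)\le r\},\\
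m_\eta(r)&=\sup\{|\varphi(p)-\varphi(q)|:|\vartheta(p)-\vartheta(q)|\le r\},\\
\psi_\eta(r)&=\sup_{0<p\le1}\frac{r\,\varphi(p)}{r+\sqrt p}.
\end{aligned}$$

The great-circle arc in $L^2(F+G)$ between the square-root densities of $F$ and $G$ consists of square-root densities. Cutting it into equal pieces gives, for $r,r'>0$,
$$\omega_\eta(b,r')\le\lceil r'/r\rceil\,\omega_\eta(b,r),\qquad m_\eta(r')\le\lceil r'/r\rceil\,m_\eta(r).\tag{3}$$

**Definition 2.3 (Tail-sensitive metric).** For laws on $[0,B]$, let
$$d(F,G)=\frac1B\int_0^B\left|\vartheta(\bar F(x))-\vartheta(\bar G(x))\right|dx .$$

Both $|p-q|$ and $|\sqrt p-\sqrt q|$ are at most $|\vartheta(p)-\vartheta(q)|$. In particular, $W_1\le Bd$.

**Research Goals:** Call an algorithm *$(\epsilon,\delta)$-accurate* on a class if $\mathbb P(|\hat\eta-\eta(D)|>\epsilon)\le\delta$ for every MCP in that class. We seek
$$\begin{aligned}
R_N(\eta,\delta)&=\inf\{\epsilon:\text{some algorithm with budget }N\text{ is }(\epsilon,\delta)\text{-accurate on }\mathscr M_K\},\\
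R_N(\eta)&=\inf_{\text{algorithms}}\ \sup_{\mathscr M_K}\ \mathbb E|\hat\eta-\eta(D)| .
\end{aligned}$$

## 3 Lower Bounds: Minimax Estimation Error

### 3.1 General Risk Measures

**Theorem 3.1 (Minimax lower bound).** For every risk measure $\eta$ and every $s\in(0,1)$,
$$R_N(\eta,\delta)\ge\tfrac18\,\omega_\eta\left((1-s)B,\sqrt{2s}\,r_\delta\right).$$
In particular, $R_N(\eta,\delta)\ge Bm_\eta(r_\delta)/16$ for coherent and distortion risk measures, and $R_N(\mathrm{Var},\delta)\ge B^2\min\{1,r_\delta\}/256$.

*Proof.* See Section 5.1.

**Theorem 3.2 (Two states suffice).** Let $\eta$ be coherent. Suppose an algorithm is $(\epsilon,\delta)$-accurate on all two-state MCPs whose states have the known costs $0$ and $K$. Then $\epsilon\ge B\psi_\eta(r_\delta)/48$.

*Proof.* See Section 5.2.

**Remark 3.3.** Markov's inequality gives $R_N(\eta)\ge R_N(\eta,1/8)/8$. Hence both theorems also hold in expectation, with $r_0$ in place of $r_\delta$ and smaller constants. Letting $K\to\infty$ shows that, without a cost bound, the minimax errors for the mean, VaR, CVaR and variance are infinite.

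### 3.2 VaR and Entropic Risk

VaR is the distortion risk measure with $g(p)=\mathbf 1\{p>1-\alpha\}$. It has $m_\eta\equiv1$, so no budget makes its minimax error smaller than $B/16$. We therefore use the density condition of [1]. We impose it on $D$ rather than on a truncation of $D$, so that the class does not depend on the algorithm.

**(A)** $D$ has a density that is at least $\ell$ on $[v_\alpha(D)-\zeta,\,v_\alpha(D)+\zeta]$.

**Theorem 3.4 (VaR).** Let $\zeta\le B/4$, $\ell\zeta\le\alpha(1-\alpha)/8$ and $\epsilon\le\zeta/16$. An algorithm that is $(\epsilon,\delta)$-accurate for $v_\alpha$ on the members of $\mathscr M_K$ satisfying (A) needs
$$N\ge c\,T_\epsilon\,\frac{\alpha(1-\alpha)\ln(1/\delta)}{\ell^2\epsilon^2}.$$

*Proof.* See Section 5.3.

**Theorem 3.5 (Entropic risk).** Let $\eta(D)=\beta^{-1}\ln\mathbb Ee^{\beta D}$, with $\beta B\ge1$ and $\beta\epsilon\le1/32$. An algorithm that is $(\epsilon,\delta)$-accurate on $\mathscr M_K$ needs
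$$N\ge c\left(1+\frac1{\beta K}\right)\frac{e^{\beta B}\ln(1/\delta)}{\beta^2\epsilon^2}.$$

*Proof.* See Section 5.4.

### 3.3 Non-adaptive Resets

**Theorem 3.6.** Let $\gamma\ge1/2$ and $N/H\ge C$. For every non-adaptive algorithm that outputs an estimate $\hat F$ of the law $F$ of $D$,
$$\sup_{\mathscr M_K}\mathbb E\,d(\hat F,F)\ge c\,r_0\sqrt{\ln\ln(N/H)}.$$

*Proof.* See Section 5.5.

This covers fixed truncation, independent random horizons and predetermined multilevel schedules.

## 4 Upper Bounds: Minimax Estimation Error

### 4.1 Upper Bound: The Law of the Discounted Cost

Divide each trajectory into blocks of $h=\lceil H\rceil$ transitions, and put $X_k=D_{kh}/B$ and $X=D/B$. Since $\gamma^h\le1/2$, (2) gives
$$0=X_0\le X_1\le\dots\le X,\qquad X\le X_k+2^{-k}.\tag{4}$$
The following routine has an integer parameter $n\ge2$. Let $\Lambda=\lceil\log_2n\rceil$.

1. **Pilot.** Run $\Lambda^2$ trajectories for $\Lambda$ blocks each. For $1\le k<\Lambda$, let $Z_k$ be the largest value of $X_\Lambda$ among the first $k^2$ of them.

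2. **Sampling.** Run $n$ further trajectories. For each, draw an independent integer $J\ge1$ with $\mathbb P(J>k)=(k+1)^{-2}$ for $k\ge0$. Reset after block $k<\Lambda$ if both $X_k\le Z_k$ and $J\le k$. Always reset after block $\Lambda$.

3. **Weighting.** For each such trajectory, let $\kappa_j$ be the largest $k\in\{1,\dots,j\}$ with $X_k\le Z_k$, or $0$ if there is none. Block $j+1$ is observed exactly when $J>\kappa_j$. We can therefore compute
$$Y(x)=\sum_{j=0}^{\Lambda-1}(\kappa_j+1)^2\,\mathbf 1\{J>\kappa_j\}\,\mathbf 1\{X_j\le x<X_{j+1}\},\qquad x\in[0,1].\tag{5}$$
Let $\hat S$ be the average of the $n$ functions $Y$.

4. **Output.** Repeat steps 1–3 with the costs $K-f_t$ to obtain $\hat S'$. Let $\hat\theta(x)$ be the smallest minimizer over $\theta\in[0,\pi/2]$ of
$$\left|\sqrt{\hat S(x)}-\sin\theta\right|+\left|\sqrt{\hat S'(1-x)}-\cos\theta\right|.$$
Let $\hat\theta^*$ be the right-continuous nonincreasing rearrangement of the step function $\hat\theta$. Output the law $\tilde F$ on $[0,B]$ with $\tilde F(Bx)=\cos^2\hat\theta^*(x)$ for $x\in[0,1)$.

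A trajectory is never reset early while its running cost exceeds the current pilot maximum. Such trajectories are rare, so following them is cheap, and they carry the information about the far tail. The routine uses a random number of transitions. Section 5.6 combines capped runs of it to respect a fixed budget.

**Theorem 4.1 (Estimating the law).** For every $N$ and $\delta$, there is an algorithm with budget $N$ whose output $\hat F$ satisfies, on all of $\mathscr M_K$,
$$\mathbb P\left(d(\hat F,F)>Cr_\delta\right)\le\delta .$$
There is also one with $\mathbb E\,d(\hat F,F)\le Cr_0$.

*Proof.* See Section 5.6.

### 4.2 Upper Bound: General Risk Measures and Variance

**Theorem 4.2 (Simultaneous upper bound).** Let $\hat F$ be the first estimate of Theorem 4.1. With probability at least $1-\delta$, the following bounds on $|\eta(\hat F)-\eta(F)|$ hold for all $\eta$ at once:

- (a) $CB\,m_\eta(r_\delta)$, if $\eta$ is a coherent or distortion risk measure;
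- (b) $Cs^{-1}\omega_\eta((1+s)B,r_\delta)$ for every $s\in(0,1]$, if $\eta$ is convex;
- (c) $CLBr_\delta$ if $\eta$ is $L$-Lipschitz, and $C\sqrt L\,Br_\delta$ if it is also convex;
- (d) $CB^2\min\{1,r_\delta\}$, if $\eta$ is the variance.

The second estimate of Theorem 4.1 satisfies these bounds in expectation, with $r_0$ in place of $r_\delta$. Moreover, $\frac2\pi\psi_\eta\le m_\eta\le3\psi_\eta$ for coherent $\eta$.

*Proof.* See Section 5.7.

Theorems 3.1 and 4.2 together prove (1). They also give $R_N(\eta)\asymp Bm_\eta(r_0)$ for the same risk measures.

**Remark 4.3 (Examples).**

- For CVaR, $\varphi(p)=\min\{1,p/(1-\alpha)\}$, so $\psi_\eta(r)=r/(r+\sqrt{1-\alpha})$. This gives the first row of Table 1 for all $\epsilon\le cB$. Taking $1-\alpha=1/L$ shows that the factor $\sqrt L$ in (c) is sharp.
- For $L\ge1$, let $g$ rise from $0$ to $1$ with slope $L$ on an interval centered at $1/2$. Then $\rho_g$ is $L$-Lipschitz. The interval has $\vartheta$-length $\arcsin(1/L)$, so (3) gives $m_\eta(r)\ge c\min\{1,Lr\}$. Thus the factor $L$ is sharp without convexity.
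- For $g(p)=p^a$ with $a\le1/2$, we have $\psi_\eta(r)\asymp r^{2a}$ when $r\le1$. The case $a=1/2$ is not Lipschitz, yet it is no harder than the mean.

### 4.3 Upper Bound: VaR and Entropic Risk

**Theorem 4.4.** Under their respective assumptions, the lower bounds of Theorems 3.4 and 3.5 are attained up to absolute constants.

*Proof.* See Section 5.8.

**Remark 4.5.** For VaR, the optimal algorithm is the fixed-truncation scheme of [1]. Its logarithmic factor is thus necessary for VaR, although it is removable for every coherent risk measure. For entropic risk, the same proofs give the complexity $e^{\beta B}\ln(1/\delta)/(\beta\epsilon)^2$ when exact i.i.d. samples of $D$ are available. The overhead of the Markov setting is therefore $1+1/(\beta K)$, however large $H$ is.

## 5 Proofs

### 5.1 Proof of Theorem 3.1

We use the following form of Le Cam's two-point method.

**Lemma 5.1.** Suppose a single randomized procedure can simulate $N$ transitions, under any reset policy, of one MCP when given $k$ i.i.d. draws from $F$, and of a second MCP when given $k$ i.i.d. draws from $G$. Suppose that $A=A(F,G)\le1$ and $kA^2\le\frac15\ln(1/\delta)$. If an algorithm is $(\epsilon,\delta)$-accurate on both MCPs, then their risks differ by at most $2\epsilon$.

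*Proof.* Otherwise, choosing the risk nearer to the estimate tests $F^{\otimes k}$ against $G^{\otimes k}$ with both error probabilities at most $\delta$. By Cauchy–Schwarz,
$$2\delta\ge\int\min\{dF^{\otimes k},dG^{\otimes k}\}\ge\tfrac12\cos^{2k}A .$$
The function $-A^{-2}\ln\cos^2A$ is increasing and is less than $5/4$ at $A=1$. Hence $2\delta\ge\frac12\delta^{1/4}$, which is false for $\delta\le1/8$. ∎

**The delayed chain.** Fix $t\ge0$ and a law $F$ on $[0,\gamma^tB]$. The chain passes through $t$ fixed states of cost $0$. At time $t$ it enters an absorbing state labelled $x\sim F$, whose cost is $x/(H\gamma^t)\le K$. Then $D\sim F$. At most $N/(t+1)$ trajectories are observed at time $t$, whatever the reset policy. So $\lfloor N/(t+1)\rfloor$ draws from $F$ suffice to simulate the chain.

Take $t=\lfloor sH\rfloor$. Then $\gamma^t\ge1-t/H\ge1-s$, and the number of draws is $k\le N/(sH)$.

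Let $F,G$ be laws on $[0,(1-s)B]$ with $A(F,G)\le\sqrt{2s}\,r_\delta$. Cut the arc between them into four equal pieces. The endpoints of some piece have risks differing by at least $|\eta(F)-\eta(G)|/4$. Their angle $A$ satisfies $A\le\pi/8$ and $kA^2\le\frac18\ln(1/\delta)$. Lemma 5.1 gives $R_N(\eta,\delta)\ge|\eta(F)-\eta(G)|/8$, which proves the first claim.

For the other claims, take $s=1/2$ and the laws of $(B/2)\mathrm{Ber}(p)$. For coherent and distortion risk measures, their risk is $B\varphi(p)/2$. Their variance moves from $0$ to $B^2/16$ over an angle of $\pi/4$, so (3) gives $\omega_{\mathrm{Var}}(B/2,r)\ge B^2\min\{1,r\}/32$. ∎

### 5.2 Proof of Theorem 3.2

Let state $0$ have cost $0$, and let state $1$ be absorbing with cost $K$. Set $\nu(1)=P(1\mid0)=q$. Each observed state is either determined by the past or is a fresh $\mathrm{Ber}(q)$ draw, so $N$ such draws simulate the chain. Also $D=\gamma^\tau B$, where $\tau$ is the hitting time of state $1$.

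At $q=0$ the risk is $0$. Now fix $p\in(0,1]$ and take $q=p/H$. Then
$$\mathbb P(D\ge B/2)\ge\mathbb P(\tau\le\lfloor H/2\rfloor)\ge1-e^{-p/2}\ge p/3 .$$
By monotonicity and homogeneity, the risk is at least $\frac B2\varphi(p/3)$. Subadditivity gives $\varphi(p)\le3\varphi(p/3)$, so the risk is at least $B\varphi(p)/6$.

We have $\vartheta(p/H)\le\frac\pi2\sqrt{p/H}$. Cut $[0,\vartheta(p/H)]$ into $j=1+\lceil4\sqrt p/r_\delta\rceil$ equal pieces. Each has length $A\le\pi/4$, and
$$NA^2\le\frac{\pi^2}{64}\ln(1/\delta)\le\frac15\ln(1/\delta).$$
Applying Lemma 5.1 to every piece gives $B\varphi(p)/6\le2\epsilon j\le8\epsilon(1+\sqrt p/r_\delta)$. Taking the supremum over $p$ finishes the proof. ∎

### 5.3 Proof of Theorem 3.4

Put $a=\alpha(1-\alpha)$, $w=4\ell\zeta\le a/2$ and $t=T_{8\epsilon}-1$. Then $\gamma^tB>8\epsilon$. Since $\epsilon\le B/64$, we also have $T_\epsilon\le2T_{8\epsilon}=2(t+1)$. For $p\in[0,1]$, consider the following MCP.

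- With probability $w$, it starts in an absorbing state of cost $x/H$, where $x$ is uniform on $[B/2-2\zeta,B/2+2\zeta]$.
- Otherwise, it passes through $t$ fixed states of cost $K/2$. It then enters an absorbing state of cost $K/2+y/(H\gamma^t)$. Here $|y|$ is uniform on $[3\epsilon,4\epsilon]$ and, independently, $y<0$ with probability $p$.

All costs lie in $[0,K]$. In the first case $D=x$, and in the second $D=B/2+y$. So $D$ has a density that is at least $\ell$ on $[B/2-2\zeta,B/2+2\zeta]$, and
$$F(B/2+z)=(1-w)p+w/2+\ell z\qquad\text{for }|z|\le3\epsilon .$$
The choices $p_\pm=(\alpha-w/2\mp2\ell\epsilon)/(1-w)$ give $v_\alpha=B/2\pm2\epsilon$, and both satisfy (A).

Since $w/2+2\ell\epsilon\le a/2$, we have $p_\pm\ge\alpha/2$ and $1-p_\pm\ge(1-\alpha)/2$. Hence $\vartheta'(p)=1/(2\sqrt{p(1-p)})\le1/\sqrt a$ between $p_+$ and $p_-$. Also $|p_+-p_-|\le5\ell\epsilon$. The two Bernoulli laws therefore have angle $A\le5\ell\epsilon/\sqrt a\le1$.

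Only the sign of $y$ depends on $p$, and it is drawn at most $N/(t+1)\le2N/T_\epsilon$ times. The risks differ by $4\epsilon$, so Lemma 5.1 forces
$$\frac{2N}{T_\epsilon}\cdot\frac{25\ell^2\epsilon^2}a>\frac15\ln(1/\delta).\qquad∎$$

### 5.4 Proof of Theorem 3.5

Use the delayed chain with $t=\lfloor1/(2\beta K)\rfloor$ and $D\sim b\,\mathrm{Ber}(p)$, where $b=\gamma^tB$. Then
$$t+1\ge\frac13\left(1+\frac1{\beta K}\right),\qquad\beta b\ge\beta B-t\beta K\ge\beta B-\frac12\ge\frac12 .$$
Put $u=e^{\beta b}$, $z=32\beta\epsilon\le1$, $p_0=1/(4u)$ and $p_1=(1+z)p_0\le1/2$.

The risk is $\beta^{-1}\ln(1+p(u-1))$, and $p_0(u-1)\ge(1-e^{-1/2})/4>1/11$. So the two risks differ by at least
$$\beta^{-1}\ln(1+z/12)\ge\frac z{13\beta}>2\epsilon .$$
On $[p_0,p_1]$ we have $\vartheta'\le1/\sqrt{2p_0}$. Hence $A^2\le z^2p_0/2=128\beta^2\epsilon^2/u\le1$. Lemma 5.1 forces $NA^2/(t+1)>\frac15\ln(1/\delta)$. Since $u\ge e^{\beta B-1/2}$, the claim follows. ∎

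### 5.5 Proof of Theorem 3.6

We use Assouad's method. Put $n=N/H$ and $k=\lfloor\frac14\log_2n\rfloor$. Let $T$ be the largest integer with $w:=\gamma^T\ge1/(4k)$. Since $\gamma\ge1/2$,
$$w\le\frac1{2k},\qquad\frac H2\ln(2k)\le T\le H\ln(4k).$$
Put $Q=N/T$ and $\Delta_j=2^j/(4\sqrt Q)$ for $1\le j\le k$. We have $4^k\le\sqrt n$ and $Q\ge n/\ln(4k)$, so $\Delta_j\le1/2$ when $n\ge C$.

For $\sigma\in\{-1,1\}^k$, define an MCP as follows. It starts on branch $j$ with probability $4^{-j}$. With the remaining probability, it starts in an absorbing state of cost $0$. Branch $j$ consists of $T$ fixed states of cost $Kjw/(1-w)\le K$, so that $D_T=jwB$. At time $T$, the chain enters an absorbing state of cost $K$ with probability $(1+\sigma_j\Delta_j)/2$, and one of cost $0$ otherwise.

For $x\in I_j:=[jwB,(j+1)wB)$,
$$\bar F(x)=4^{-j}\,\frac{1+\sigma_j\Delta_j}2+\sum_{j<i\le k}4^{-i}\le2\cdot4^{-j}.$$
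This value depends on $\sigma$ only through $\sigma_j$. Flipping $\sigma_j$ changes $\sqrt{\bar F(x)}$, and hence $\vartheta(\bar F(x))$, by at least $2^{-j}\Delta_j/3=1/(12\sqrt Q)$.

Condition on the reset times. At most $Q$ trajectories are observed at time $T$. By non-adaptivity, each of them is on branch $j$ with probability $4^{-j}$. So the Kullback–Leibler divergence between the laws of the observations before and after flipping $\sigma_j$ is at most
$$Q\,4^{-j}\Delta_j\ln\frac{1+\Delta_j}{1-\Delta_j}\le4Q\,4^{-j}\Delta_j^2=\frac14 .$$
By Pinsker's inequality, their total variation distance is less than $1/2$. At each $x\in I_j$, the two expected errors in $\vartheta(\bar F(x))$ therefore sum to at least $1/(24\sqrt Q)$.

Now average over $\sigma$ and integrate over the intervals $I_j$, whose total length is at least $B/4$. The average of $\mathbb E\,d(\hat F,F)$ is at least
$$\frac1{192\sqrt Q}\ge\frac1{192}\sqrt{\frac{\ln(2k)}{2n}}\ge c\sqrt{\frac{\ln\ln n}n}.\qquad∎$$

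### 5.6 Proof of Theorem 4.1

For the analysis, extend every trajectory indefinitely beyond its reset. The extended trajectories and the variables $J$ are all independent. Write $Z=(Z_k)$ and $S(x)=\mathbb P(X_\Lambda>x)$. All norms are taken on $[0,1]$.

**Step 1: Expected number of transitions.** The pilot uses $\Lambda^3\le2^{\Lambda+2}\le8n$ blocks. A sampled trajectory continues after block $k$ only if $J>k$ or $X_k>Z_k$. By exchangeability with the first $k^2$ pilot trajectories,
$$\mathbb P(X_k>Z_k)\le\mathbb P(X_\Lambda>Z_k)\le\frac1{k^2+1}.$$
Its expected number of blocks is thus at most
$$1+\sum_{k\ge1}\left(\frac1{(k+1)^2}+\frac1{k^2+1}\right)<3 .$$
Including the repetition in step 4, the routine uses at most $22nh\le44nH$ transitions in expectation.

**Step 2: Integrated relative variance.** The intervals $[X_j,X_{j+1})$ partition $[0,X_\Lambda)$, and $\kappa_j$ does not depend on $J$. Averaging (5) over $J$ gives
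$$\begin{aligned}
\mathbb E[Y(x)\mid Z,(X_k)]&=\mathbf 1\{x<X_\Lambda\},\\
\mathbb E[Y(x)^2\mid Z,(X_k)]&=\sum_{j<\Lambda}(\kappa_j+1)^2\,\mathbf 1\{X_j\le x<X_{j+1}\}.
\end{aligned}$$
In particular, $\mathbb E[Y(x)\mid Z]=S(x)$.

Suppose $X_j\le x<X_{j+1}$ and $\kappa_j=k\ge1$. Then (4) and the definition of $\kappa_j$ give
$$X_k\le x<X_\Lambda\le X_k+2^{-k}\le Z_k+2^{-k}.$$
With $u_k(x)=\mathbb P(X_k\le x<X_\Lambda)$, it follows that
$$\mathbb E[Y(x)^2\mid Z]\le S(x)+\sum_{k=1}^{\Lambda-1}(k+1)^2\,u_k(x)\,\mathbf 1\{x<Z_k+2^{-k}\}.\tag{6}$$

Note that $u_k\le S$ and $\int u_k\,dx=\mathbb E(X_\Lambda-X_k)\le2^{-k}$. Split the last indicator in (6) into the cases $x<Z_k$ and $Z_k\le x<Z_k+2^{-k}$. The first has probability at most $k^2S(x)$, by a union bound. The second confines $x$ to an interval of length $2^{-k}$. Hence
$$\mathbb E\int_{\{S>0\}}\frac{u_k(x)}{S(x)}\,\mathbf 1\{x<Z_k+2^{-k}\}\,dx\le k^2\int u_k\,dx+2^{-k}\le(k^2+1)2^{-k}.$$
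Substituting this into (6) yields
$$\int_{\{S>0\}}\frac{\mathbb E\,Y(x)^2}{S(x)}\,dx\le1+\sum_{k\ge1}(k+1)^2(k^2+1)2^{-k}=220.\tag{7}$$

**Step 3: Error of the routine.** Given $Z$, the $n$ copies of $Y$ are i.i.d. with mean $S$. Where $S(x)=0$, we have $\hat S(x)=0$ almost surely. Elsewhere, $(\sqrt{\hat S}-\sqrt S)^2\le(\hat S-S)^2/S$. So (7) gives
$$\mathbb E\left\|\sqrt{\hat S}-\sqrt S\right\|_2^2\le\frac{220}n .$$

Let $\theta(x)=\vartheta(\bar F(Bx))$, so that $\sin^2\theta(x)=\mathbb P(X>x)$. Since $(\sqrt p-\sqrt q)^2\le|p-q|$,
$$\left\|\sqrt S-\sin\theta\right\|_2^2\le\mathbb E(X-X_\Lambda)\le2^{-\Lambda}\le\frac1n .$$
Thus $\mathbb E\|\sqrt{\hat S}-\sin\theta\|_1\le16/\sqrt n$.

The costs $K-f_t$ replace $X$ by $1-X$, and $\mathbb P(1-X>1-x)=\cos^2\theta(x)$ for almost every $x$. So the same bound holds for $\mathbb E\|\sqrt{\hat S'(1-\cdot)}-\cos\theta\|_1$.

On $[0,\pi/2]$ we have $\sin+\cos\ge1$. Together with the minimizing property of $\hat\theta$, this gives pointwise
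$$\begin{aligned}
|\hat\theta-\theta|&\le|\sin\hat\theta-\sin\theta|+|\cos\hat\theta-\cos\theta|\\
&\le2\left|\sqrt{\hat S}-\sin\theta\right|+2\left|\sqrt{\hat S'(1-\cdot)}-\cos\theta\right|.
\end{aligned}$$
The $L^1$ distance between two functions is the integral, over levels, of the measure of the symmetric difference of their superlevel sets. Rearrangement makes these sets nested and preserves their measures, so it cannot increase the distance. Since $\theta$ is already nonincreasing,
$$\mathbb E\,d(\tilde F,F)=\mathbb E\|\hat\theta^*-\theta\|_1\le\mathbb E\|\hat\theta-\theta\|_1\le\frac{64}{\sqrt n}.\tag{8}$$

**Step 4: Fixed budget, high probability.** A *capped run* aborts, and returns an arbitrary law, if it would need more than $704nH$ transitions. By Step 1 and Markov's inequality, it aborts with probability at most $1/16$. By (8), its output is then within $e_n:=1024/\sqrt n$ of $F$ with probability at least $7/8$.

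We boost the confidence with the standard median rule for metric spaces [19]. Make $k=\lceil4\ln(1/\delta)\rceil$ independent capped runs with $n=\lfloor N/(704Hk)\rfloor$. Return an output that is within $2e_n$ of more than half of the outputs, or an arbitrary law if there is none.

By Hoeffding's inequality, more than half of the outputs are within $e_n$ of $F$, except with probability $e^{-9k/32}\le\delta$. On that event a valid choice exists, and every valid choice is within $3e_n\le Cr_\delta$ of $F$. If $n<2$, then $r_\delta\ge c$, and any output works because $d\le\pi/2$.

**Step 5: Fixed budget, expectation.** For $j=1,2,\dots$, make a capped run with $n_j=\lfloor2^{-j}N/(704H)\rfloor$, and return the first output that was not aborted. On reaching a stage with $n_j<2$, return an arbitrary law. This uses at most $N$ transitions.

Stage $j$ is reached with probability at most $16^{1-j}$, independently of its own data. Given that it is reached, it contributes at most $C2^{j/2}r_0$ to the expected error. This follows from (8) if $n_j\ge2$, and from $d\le\pi/2$ otherwise. Summing over $j$ gives $\mathbb E\,d(\hat F,F)\le Cr_0$. ∎

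### 5.7 Proof of Theorem 4.2

Fix laws $F,G$ on $[0,B]$ and $r>0$, and write $d=d(F,G)$. We prove deterministic bounds on $|\eta(F)-\eta(G)|$ that are affine in $d$. The theorem then follows from Theorem 4.1, with $r=r_\delta$ or $r=r_0$.

We use Kusuoka's representation [20] and its convex extension [21]. The continuity hypothesis in those papers holds automatically, by [22].

**Lemma 5.2 ([20–22]).** Every convex risk measure has the form
$$\eta=\sup_{g\in\mathcal G}\{\rho_g-\mathrm{pen}(g)\},$$
where each $\rho_g$ is a probability mixture of CVaRs with levels in $[0,1)$. In particular, each $g$ is concave and nondecreasing, with $g(0)=0$ and $g(1)=1$. If $\eta$ is coherent, one can take $\mathrm{pen}\equiv0$.

**Lemma 5.3.** Let $g$ be concave and nondecreasing with $g(0)=0$. If $g(p)\le a+b\sqrt p$ for all $p$, where $a,b\ge0$, then $|\rho_g(F)-\rho_g(G)|\le B(a+2bd)$.

*Proof.* For $q<p$, concavity gives $g(q)\ge g(p)q/p$. Therefore
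$$0\le g(p)-g(q)\le(a+b\sqrt p)(1-q/p)\le a+2b(\sqrt p-\sqrt q)\le a+2b(\vartheta(p)-\vartheta(q)).$$
Apply this to $\bar F(x)$ and $\bar G(x)$, and integrate over $[0,B]$. ∎

**Part (a).** For a distortion risk measure, $\varphi=g$. By (3),
$$|g(p)-g(q)|\le m_\eta(r)\left(1+|\vartheta(p)-\vartheta(q)|/r\right).$$
Integration gives $|\eta(F)-\eta(G)|\le Bm_\eta(r)(1+d/r)$.

For a coherent risk measure, every $g\in\mathcal G$ satisfies $g(p)\le\varphi(p)\le\psi_\eta(r)(1+\sqrt p/r)$. Lemmas 5.2 and 5.3 give
$$|\eta(F)-\eta(G)|\le B\psi_\eta(r)(1+2d/r).\tag{9}$$
Applying (9) to laws on $\{0,B\}$ shows that $m_\eta\le3\psi_\eta$. Conversely, (3) gives
$$\varphi(p)\le m_\eta(r)\left(1+\vartheta(p)/r\right)\le\frac\pi2m_\eta(r)\left(1+\sqrt p/r\right),$$
so $\psi_\eta\le\frac\pi2m_\eta$. Combined with (9), this proves (a).

**Part (b).** Fix $\xi>0$, and choose $g\in\mathcal G$ with $\rho_g(F)-\mathrm{pen}(g)\ge\eta(F)-\xi$. Then
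$$\eta(F)-\eta(G)\le\xi+\rho_g(F)-\rho_g(G).\tag{10}$$
For $U$ uniform on $(0,1)$, let $F_p$ be the law of $v_U(F)+sB\,\mathbf 1\{U>1-p\}$. It is supported on $[0,(1+s)B]$. Since CVaR is linear in the quantile function, $\rho_g(F_p)=\rho_g(F)+sBg(p)$. Hence
$$sB\,g(p)\le\eta(F_p)-\eta(F)+\xi.\tag{11}$$

The laws $F$ and $F_p$ share mass at least $1-p$. So $\cos A(F,F_p)\ge1-p$, which implies $A(F,F_p)\le2\sqrt p$. With $w=\omega_\eta((1+s)B,r)$, (3) and (11) give
$$sB\,g(p)\le\xi+w+2w\sqrt p/r .$$
Apply Lemma 5.3 in (10), let $\xi\to0$, and exchange the roles of $F$ and $G$. The result is
$$|\eta(F)-\eta(G)|\le s^{-1}w\,(1+4d/r).$$

**Part (c).** The first bound follows from $W_1\le Bd$. If $\eta$ is also convex, take $s=1$ in (11) and use $W_1(F,F_p)\le Bp$. Since $g\le1$,
$$g(p)\le\xi/B+\min\{1,Lp\}\le\xi/B+\sqrt{Lp}.$$
As in part (b), Lemma 5.3 and (10) now give $|\eta(F)-\eta(G)|\le2\sqrt L\,Bd$.

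**Part (d).** Write $\mathrm{Var}(D)=\mathbb E(D-B/2)^2-(\mathbb ED-B/2)^2$. Each term is $B$-Lipschitz in $W_1$ for laws on $[0,B]$. So the variances differ by at most $2B^2d$. They also differ by at most $B^2/4$. ∎

### 5.8 Proof of Theorem 4.4

**VaR.** Run $n$ trajectories of length $T_{\epsilon/2}\le2T_\epsilon$, and return the empirical $\alpha$-quantile of their discounted costs. By (2), this is within $\epsilon/2$ of the empirical quantile $\tilde v$ of the untruncated costs.

Put $v=v_\alpha(D)$, $a=\alpha(1-\alpha)$ and $u=\ell\epsilon/2\le a/256$. By (A), $F(v+\epsilon/2)\ge\alpha+u$ and $F(v-\epsilon/2)\le\alpha-u$. Hence
$$\mathbb P(|\tilde v-v|>\epsilon/2)\le\mathbb P(\mathrm{Bin}(n,\alpha+u)\le n\alpha)+\mathbb P(\mathrm{Bin}(n,\alpha-u)\ge n\alpha).$$
The Bernoulli summands have variance at most $a+u$, so Bernstein's inequality bounds the right side by $2e^{-nu^2/(3a)}$. It suffices to take $n=\lceil12a\ln(2/\delta)/(\ell\epsilon)^2\rceil$.

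**Entropic risk.** Put $\lambda=\beta B$. A *trial* begins by placing an independent $\mathrm{Poisson}(\beta K\gamma^t)$ number of marks at each time $t\ge0$. The total is $\mathrm{Poisson}(\lambda)$, so it is finite. The trial then follows a fresh trajectory. Once $f_t$ is seen, each mark at time $t$ is declared fatal independently with probability $1-f_t/K$. The trial fails at the first fatal mark. It succeeds when no marks remain and none was fatal.

Given the trajectory, the numbers of fatal marks are independent Poisson variables with means $\beta\gamma^t(K-f_t)$. So the success probability is
$$p_*=\mathbb Ee^{-\beta(B-D)},\qquad\text{and}\qquad\eta(D)=B+\beta^{-1}\ln p_* .$$

Time $t$ is observed only if there is no earlier fatal mark and there is a mark at some time $t'\ge t$. Since $D_t\le D$, this has probability
$$\mathbb E\left[e^{-\beta(B-\gamma^tB-D_t)}\right]\left(1-e^{-\lambda\gamma^t}\right)\le p_*\left(e^{\lambda\gamma^t}-1\right).$$
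Thus a trial has expected length at most $p_*\Gamma$, where
$$\Gamma=\sum_{t\ge0}\left(e^{\lambda\gamma^t}-1\right)=\sum_{j\ge1}\frac{\lambda^j}{j!\,(1-\gamma^j)}\le\sum_{j\ge1}\frac{\lambda^j}{j!}\left(1+\frac Hj\right)\le e^\lambda\left(1+\frac2{\beta K}\right).$$
The last step uses $1/j\le2/(j+1)$ and $H/\lambda=1/(\beta K)$.

Repeat trials until $k=\lceil64/(\beta\epsilon)^2\rceil$ have succeeded, and let $W$ be the number of trials. The variable $p_*W/k$ has mean $1$ and variance at most $1/k$. By Chebyshev's inequality, it is within $\beta\epsilon/2$ of $1$ with probability at least $15/16$. On that event, $B+\beta^{-1}\ln(k/W)$ is within $\epsilon$ of $\eta(D)$.

By Wald's identity, the expected number of transitions is at most $(k/p_*)\,p_*\Gamma=k\Gamma$. A run capped at $16k\Gamma$ transitions is therefore $\epsilon$-accurate with probability at least $7/8$. The median of $\lceil4\ln(1/\delta)\rceil$ such runs is $(\epsilon,\delta)$-accurate, and it has the required budget. ∎

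## 6 Conclusions

For MCPs with bounded costs, we determined up to absolute constants the minimax error of every coherent risk measure, every distortion risk measure and the variance, both with high probability and in expectation. One adaptive algorithm is optimal for all of them, and two-state chains already exhibit the full difficulty in the coherent case. We also found the sample complexity of entropic risk, and of VaR under a density condition. For a general convex risk measure, our lower and upper bounds involve the cost ranges $(1-s)B$ and $(1+s)B$, so they need not match. An exact formula for that whole class remains open.

## References

[1] G. Thoppe, Prashanth L. A., and S. Bhat. Risk estimation in a Markov cost process: Lower and upper bounds. arXiv:2310.11389, 2023.

[2] A. M. Metelli, M. Mutti, and M. Restelli. A tale of sampling and estimation in discounted reinforcement learning. *AISTATS*, 2023.

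[3] R. Poiani, A. M. Metelli, and M. Restelli. Truncating trajectories in Monte Carlo reinforcement learning. *ICML*, 2023.

[4] R. Poiani, N. Nobili, A. M. Metelli, and M. Restelli. Truncating trajectories in Monte Carlo policy evaluation: An adaptive approach. arXiv:2410.13463.

[5] Z. Cui, M. C. Fu, Y. Peng, and L. Zhu. Optimal unbiased estimation for expected cumulative discounted cost. arXiv:1804.04215.

[6] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.

[7] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

[8] A.-L. Haji-Ali, J. Spence, and A. Teckentrup. Adaptive multilevel Monte Carlo for probabilities. arXiv:2107.09148.

[9] Q. Ayoul-Guilmard, S. Ganesh, S. Krumscheid, and F. Nobile. Quantifying uncertain system outputs via the multi-level Monte Carlo method: Distribution and robustness measures. arXiv:2208.07252.

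[10] Prashanth L. A. and S. P. Bhat. A Wasserstein distance approach for concentration of empirical risk estimates. *JMLR*, 23(238), 2022.

[11] D. Bartl and L. Tangpi. Non-asymptotic convergence rates for the plug-in estimation of risk measures. arXiv:2003.10479.

[12] A. Huang, L. Leqi, Z. C. Lipton, and K. Azizzadenesheli. Off-policy risk assessment in Markov decision processes. arXiv:2209.10444.

[13] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.

[14] M. Rowland, L. K. Wenliang, R. Munos, C. Lyle, Y. Tang, and W. Dabney. Near-minimax-optimal distributional reinforcement learning with a generative model. *NeurIPS*, 2024.

[15] C. Chávez and Y. Li. Sample complexity for Markov decision processes and stochastic optimal control with static risk measures. arXiv:2604.04795, 2026.

[16] O. Mortensen and M. S. Talebi. On the sample complexity of discounted reinforcement learning with optimized certainty equivalents. arXiv:2605.21763, 2026.

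[17] A. Essakine and C. Vernade. Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717, 2026.

[18] A. Beskos, O. Papaspiliopoulos, and G. O. Roberts. Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli*, 12, 2006.

[19] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 17, 2016.

[20] S. Kusuoka. On law invariant coherent risk measures. *Advances in Mathematical Economics*, 3, 2001.

[21] M. Frittelli and E. Rosazza Gianin. Law invariant convex risk measures. *Advances in Mathematical Economics*, 7, 2005.

[22] E. Jouini, W. Schachermayer, and N. Touzi. Law invariant risk measures have the Fatou property. *Advances in Mathematical Economics*, 9, 2006.
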